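\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\sH}{\mathsf{H}}\newcommand{\Qa}{Q^{\mathrm{alg}}}
\newcommand{\bA}{\bm A}\newcommand{\bD}{\bm D}\newcommand{\bE}{\bm E}\newcommand{\bG}{\bm G}
\newcommand{\bN}{\bm N}\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\ptr}{ptr}
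\DeclareMathOperator{\cov}{\mathsf{Cov}}\DeclareMathOperator{\gvec}{\mathsf{vec}}

\title{Computational Limits for the Matrix Tensor Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The matrix tensor product model contains spiked matrix models of any fixed rank and multiview block models with indefinite couplings. Its information-theoretic limits are known, and approximate message passing (AMP) often falls short of them. This paper shows that one problem accounts for all of these gaps. Suppose that an efficient estimator improves on the AMP error by a constant in any one model, with any bounded prior, side information, and coupling matrix. Then one can efficiently find a noisy sparse vector, with one nonzero entry per block, planted in a random subspace, in a regime where the low-degree heuristic predicts nearly exponential time. The conjecture that this is impossible contains no threshold constant and does not refer to the prior. It implies an exact single-letter formula for the best mean-squared error matrix attainable in polynomial time. We also prove, unconditionally, that this formula is equivalent to one of its special cases, the hardness of weak recovery below the Kesten--Stigum threshold.

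The proofs rest on a simulation of every subcritical model from a random subspace, and on random point configurations with exact moments that turn a sparse vector into a sample from any prior.
\end{abstract}

\tableofcontents

\section{Introduction}

For many inference problems with low-rank structure, the smallest achievable error is known exactly. Reeves \cite{reeves} placed a large family of them in a single model, the matrix tensor product, and expressed the minimum mean-squared error (MMSE) through the global optimizer $Q^\star$ of a potential on $d\times d$ matrices; see also \cite{cmx}. That theory puts no limit on computation. The best known efficient method is approximate message passing (AMP) \cite{rr}, which stops at the smallest fixed point of an associated recursion. This fixed point can lie far below $Q^\star$, and a basic prediction of the field is that no efficient algorithm does better \cite{dkmz,lkz}.

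An unconditional proof is out of reach of complexity theory. One can instead ask how many separate assumptions the prediction requires. On its face it is a different conjecture for each prior, rank, and coupling, and each of these asserts an exact constant. This paper derives all of them, by polynomial-time reductions, from one qualitative conjecture.

\subsection{The matrix tensor product and the planted sparse vector}

\begin{definition}
A \emph{model} consists of matrices $B_1,\dots,B_L\in\R^{d\times d}$ and a random pair $(X,Z)$, where $X\in\R^d$ is bounded and $Z$ takes values in a standard Borel space. Let $(X_i,Z_i)_{i\le n}$ be i.i.d.\ copies and let $\bX$ be the $n\times d$ matrix with rows $X_i$. One observes the side information $\bZ=(Z_i)$ and the tuple $\bY$ of matrices
\begin{align}
\bY_l=\tfrac{1}{\sqrt n}\bX B_l\bX^\top+\bW_l,\qquad l=1,\dots,L, \label{eq:model}
\end{align}
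where the $\bW_l$ are independent standard Gaussian matrices.
\end{definition}

This is the symmetric matrix tensor product model of \cite{reeves} with $S=\sum_l\gvec(B_l)\gvec(B_l)^\top$. Every positive semidefinite $S$ has this form, and linear observations of $\bX$ can be included in $\bZ$.

For $x\in\R^p$, a unit vector $u\in\R^k$, and $\rho\in(0,1)$, let $\sH_{\rho,u}(x)$ be the law of the $p\times k$ matrix
\begin{align*}
A=\big(\rho x+\sqrt{1-\rho^2}\,g\big)u^\top+G(I-uu^\top),
\end{align*}
where $g$ and $G$ are independent and standard Gaussian. Let $s_1,\dots,s_q\in\R^{q-1}$ be the centered one-sparse vectors $\sqrt q\,(e_a-\bm 1/q)$, written in an orthonormal basis of $\bm 1^\perp$. Thus $\langle s_a,s_b\rangle=q\bm 1\{a=b\}-1$.

\begin{definition}
In the \emph{planted sparse vector problem} with parameters $(\alpha,\rho,j)$, put $k=\lfloor\alpha n\rfloor$ and $q=\lceil\log^jn\rceil$. A unit vector $u\in\R^k$ is drawn uniformly. Given $u$, one observes $n$ i.i.d.\ matrices with law $\frac1q\sum_a\sH_{\rho,u}(s_a)$.
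\end{definition}

When these matrices are stacked, their column space is spanned by $k-1$ Gaussian vectors and a noisy, centered copy of a vector with one nonzero entry in each of $n$ blocks.

An \emph{efficient algorithm} is a sequence of programs of size polynomial in $n$, built from real arithmetic, comparisons, and singular value decompositions. It may read a \emph{seed} of polynomially many real numbers, which is an arbitrary function of the side information (if any) and of independent randomness. So algorithms are non-uniform, and work on $\bZ$ alone is free. An algorithm that outputs a unit vector $w$ \emph{weakly recovers} $u$ if, for some $c>0$ and infinitely many $n$, it has $|\langle w,u\rangle|\ge c$ with probability at least $c$. Weak recovery of $\bX$ is defined in the same way by the event $\|\bX^\top w\|\ge c\sqrt n$.

\begin{conj}\label{conj}
For all fixed $\alpha,\rho\in(0,1)$ and $j\ge1$, no efficient algorithm weakly recovers $u$.
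\end{conj}

This is a block version of a standard problem \cite{sww,hsss,maowein}, related to it as the partite planted clique of \cite{bb} is related to planted clique. The constant noise level excludes the known lattice methods \cite{zswb}. The conjecture has a wide margin: Appendix~\ref{app:ld} shows that polynomials of degree $o(n/q^6)$ cannot even detect the planted vector.

\subsection{Overview of contributions}

Theorem~\ref{thm:main} states that Conjecture~\ref{conj} implies the optimality of AMP in every model. The proof combines three unconditional results.
\begin{itemize}
\item \textbf{An equivalence} (Theorem~\ref{thm:equiv}). AMP is optimal in all models if and only if weak recovery is hard in all models below the Kesten--Stigum threshold. The generality of \eqref{eq:model} is used here even for a rank-one problem, because what remains after AMP has converged is represented as a model of higher rank with many views.
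\item \textbf{Simulation up to the exact threshold} (Theorem~\ref{thm:sim}). Every model below this threshold can be simulated from a random subspace that nearly contains the signal. The views need not commute or share any spectral structure. We draw many samples from a Gaussian posterior and correct their Gram matrix in a way that moves each sample by only $O(1)$.
\item \textbf{One source for all priors} (Theorem~\ref{thm:univ}). A random linear map turns a block of the sparse vector into a noisy sample from any bounded isotropic law, with negligible error in total variation.
\end{itemize}
We do not know how to remove the block structure from Conjecture~\ref{conj}. The results also use the Gaussian noise in \eqref{eq:model}, and we make no claim about graph-valued observations.

\subsection{Related work}

AMP is known to be optimal among first-order methods \cite{cmw}. For the rank-one spiked Wigner model it has also been compared sharply with polynomials of constant degree \cite{mw} and of growing degree \cite{li,fjsw}. These are unconditional results about restricted classes of algorithms. Reductions apply to all algorithms, but those of \cite{br,bbh,bb,bh} do not preserve the constant in the signal strength. Sharp conditional results, such as \cite{dhss,nw}, start from a hypothesis about the same model that already locates its threshold.

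Several ideas are borrowed. Bandeira, Kunisky, and Wein \cite{bkw} use a hard subspace problem to plant a vector in the top eigenspace of a Wigner matrix. This is the closest precursor of Theorem~\ref{thm:sim}, although its output is not a spiked model. Brennan and Bresler \cite{bb} rotate the blocks of a partite planted problem by orthogonal matrices with prescribed entries, which is the starting point of Theorem~\ref{thm:univ}. Section~\ref{sec:peel} uses Bolthausen's conditioning \cite{bolt} along an order-preserving path, in the spirit of \cite{reeves}. The matrix $M(y)$ of Section~\ref{sec:sim} is a form of the linearized AMP matrix used for spectral algorithms in \cite{ysl,dhl}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tuple of matrices, and $\preceq$ for the Loewner order. A standard Gaussian matrix has i.i.d.\ $\cN(0,1)$ entries. Relative entropy is $D(\cdot\|\cdot)$. For sequences of laws, $P\lhd P'$ denotes contiguity: $P'(E_n)\to0$ implies $P(E_n)\to0$. This relation is transitive, and it holds if $D(P\|P')=O(1)$ or if the total variation distance tends to zero.

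\section{Statement of main results}

\subsection{The computational MMSE matrix}

For $R\succeq0$, let $\hat X_R$ and $C_R$ be the conditional mean and covariance of $X$ given $(Z,R^{1/2}X+W)$, where $W\sim\cN(0,I_d)$. Define
\begin{align*}
\cM(R)=\E[\hat X_R\hat X_R^\top],\qquad \cL(Q)=\sum_l\big(B_lQB_l^\top+B_l^\top QB_l\big),\qquad \Omega=\E[XX^\top].
\end{align*}
Both maps are order-preserving. The operator $\cL$ is self-adjoint on symmetric matrices with the Frobenius norm, and $\|\cL\|$ denotes its norm there.

\begin{definition}
For $\epsilon\ge0$, let $R(\epsilon)$ be the least fixed point of $R\mapsto\epsilon I+\cL(\cM(R))$. The \emph{algorithmic overlap} is $\Qa=\lim_{\epsilon\downarrow0}\cM(R(\epsilon))$.
\end{definition}

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. For every model, all $v\in\R^d$ and $B\in\R^{d\times d}$, and all efficient estimators $\tilde\bX$ and $\tilde{\bm T}$,
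\begin{subequations}\label{eq:bound}
\begin{align}
\liminf_{n\to\infty}\ \tfrac1n\E\|(\bX-\tilde\bX)v\|^2&\ge v^\top(\Omega-\Qa)v,\label{eq:bounda}\\
\liminf_{n\to\infty}\ \tfrac1{n^2}\E\|\bX B\bX^\top-\tilde{\bm T}\|_F^2&\ge\gvec(B)^\top\big(\Omega^{\otimes2}-(\Qa)^{\otimes2}\big)\gvec(B).\label{eq:boundb}
\end{align}
\end{subequations}
\end{theorem}

The matrices on the right are those of \cite[Theorem~2]{reeves}, with $\Qa$ in place of $Q^\star$.

\begin{remark}
The bounds are matched by known algorithms. The recursion defining $R(\epsilon)$ is the state evolution of Bayes-optimal AMP given an extra observation $\sqrt\epsilon\bX+\bW$ \cite{rr,jm}. So AMP approaches \eqref{eq:bound} whenever $R(\cdot)$ is continuous at zero, and in all cases with an arbitrarily weak extra observation.
\end{remark}

\subsection{Equivalence with the Kesten--Stigum threshold}

\begin{definition}
Let $C=\cov(X\mid Z)$. A model is \emph{stable} if $\E[X\mid Z]=0$, the nonzero eigenvalues of $C$ are bounded away from zero, and $V\mapsto\cL(\E[CVC])$ has spectral radius less than one. It is \emph{subcritical} if moreover $C=I$ almost surely. The last condition in the definition of stability then reads $\|\cL\|<1$.
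\end{definition}

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item The bounds \eqref{eq:bound} hold for all models and all efficient estimators.
\item There is no subcritical model in which an efficient algorithm weakly recovers $\bX$.
\end{enumerate}
\end{theorem}

\subsection{Simulation and universality}

Let $P_x$ be the law of \eqref{eq:model} given $\bX=x$, and let $\gamma=P_0$ be the law of pure noise.

\begin{theorem}[Simulation]\label{thm:sim}
Suppose that $\|\cL\|<1$. There are $\alpha\in(0,\frac1{2d})$ and $\rho_0<1$ such that, for each $\rho\in[\rho_0,1)$ and $k=\lfloor\alpha n\rfloor$, an efficient algorithm maps $A_1,\dots,A_n\in\R^{d\times k}$ to a tuple $\tilde\bY$ with the following properties.
\begin{enumerate}[(i)]
\item If the $A_i$ are independent standard Gaussian matrices, the law of $\tilde\bY$ is within $o(1)$ of $\gamma$ in total variation.
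\item Let $\tilde P_x$ be the law of $\tilde\bY$ when $A_i\sim\sH_{\rho,u}(x_i)$ independently. Then $P_x\lhd\tilde P_x$ for every sequence of unit vectors $u$ and every sequence $x\in\R^{n\times d}$ with $\|x^\top x-nI\|=O(\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Universality]\label{thm:univ}
Fix $d$, $b$, and $\rho\in(0,1)$. Let $n$ be large and $q=\lceil\log^{2d+7}n\rceil$. Let $\nu$ be any law on $\{x\in\R^d:\|x\|\le b\}$ with mean zero and covariance $I$. There is a random $d\times(q-1)$ matrix $U$ with orthonormal rows such that, for every $u$ and an independent $A\sim\frac1q\sum_a\sH_{\rho,u}(s_a)$, the law of $UA$ is within $n^{-2}$ of $\int\sH_{\rho^2,u}(x)\,\nu(dx)$ in total variation.
\end{theorem}

\begin{remark}
Both maps send pure noise to pure noise, up to $o(1)$. Hence a test with vanishing error probabilities in any subcritical model would detect the planted sparse vector with non-vanishing advantage.
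\end{remark}

\section{Properties and examples}

\subsection{Properties of the linear model}

For bounded $X$, the map $\cM$ is continuously differentiable, with derivative \cite{pp}
\begin{align}
\cC_R(V)=\E[C_RVC_R].\label{eq:deriv}
\end{align}
For a continuous, bounded, order-preserving map $F$ of the positive semidefinite cone, the iterates from zero increase to the least fixed point. That point lies below every $R$ with $F(R)\preceq R$.

We also use an algorithmic form of data processing.

\begin{lemma}\label{lem:dpi}
Let $y=Ex+w$ with $w$ standard Gaussian, and suppose that $F^\top F\preceq E^\top E$. Then $Fx+w'$, with $w'$ standard Gaussian, can be generated from $y$ by linear algebra.
\end{lemma}
\begin{proof}
The matrix $J=FE^\dagger$ has $JE=F$ and $\|J\|\le1$. Add independent $\cN(0,I-JJ^\top)$ noise to $Jy$.
\end{proof}

\subsection{Examples}

\begin{example}[Block models]
Let $X\in\R^d$ be the centered and whitened indicator of one of $d+1$ communities, with arbitrary proportions. Take one symmetric $B$, whose positive and negative eigenvalues describe assortative and disassortative structure. Then $\|\cL\|=2\|B\|^2$. Under Conjecture~\ref{conj}, weak recovery is hard whenever $2\|B\|^2<1$, which is the Kesten--Stigum threshold. Above the threshold, \eqref{eq:bounda} gives the best efficient error for each contrast $v$ between communities.
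\end{example}

\begin{example}[Several views and dependent factors]
With $X$ as above and symmetric $B_1,\dots,B_L$, the threshold is the point where $Q\mapsto2\sum_lB_lQB_l$ has norm one. No convexity or commutativity is required. Taking instead $X=(X',X'')$ and $B=\sqrt s\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$ gives the spiked Wishart model with arbitrary dependence between corresponding rows of the two factors.
\end{example}

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:equiv}, it suffices to show that an efficient algorithm that weakly recovers $\bX$ in a subcritical model, with constant $c$, contradicts Conjecture~\ref{conj}. Take $\alpha,\rho_0$ from Theorem~\ref{thm:sim} and $j=2d+7$. Choose $\rho<1$ so that $\bar\rho=\rho^2$ satisfies $\bar\rho\ge\rho_0$ and $\bar\rho c-2\sqrt{1-\bar\rho^2}\ge c/2$.

Let $A_1',\dots,A_n'$ be an instance of the planted sparse vector problem. Draw $\bZ$ and the seed of the given algorithm. For each $i$, draw $U_i$ from Theorem~\ref{thm:univ} for the conditional law of $X$ given $Z=Z_i$. These draws are independent of the instance and form part of our seed. Put $A_i=U_iA_i'$. At a cost of $1/n$ in total variation, we may assume that there is a matrix $\bX$ such that $(\bX,\bZ)$ follows the model and $A_i\sim\sH_{\bar\rho,u}(X_i)$ independently. Compute $\tilde\bY$ by Theorem~\ref{thm:sim}, and run the algorithm on it to obtain $w$.

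Condition on $u$, $\bX$, $\bZ$, and the algorithm's seed. For infinitely many $n$, with probability at least $c/2$, the set of inputs on which the algorithm succeeds has $P_{\bX}$-probability at least $c/2$. For a large constant $K$, we have $\|\bX^\top\bX-nI\|\le K\sqrt n$ with probability at least $1-c/4$. The contiguity in Theorem~\ref{thm:sim} is uniform over such matrices and over $u$, because the sequences there are arbitrary. So $\|\bX^\top w\|\ge c\sqrt n$ with probability bounded away from zero.

Finally, form the $d\times k$ matrix $F=n^{-1/2}\sum_iw_iA_i$. We have $Fu=n^{-1/2}(\bar\rho\bX+\sqrt{1-\bar\rho^2}\,\bm g)^\top w$, where $\bm g$ is an $n\times d$ standard Gaussian matrix. With probability tending to one, $\|\bm g\|\le2\sqrt n$ and the $n\times dk$ matrix with rows $\gvec(A_i)$ has norm at most $4\sqrt n$. On success, then, $\|Fu\|\ge c/2$ and $\|F\|_F\le4$. A random row of $F$, normalized, has correlation at least $c/(8\sqrt d)$ with $u$ with conditional probability at least $1/d$. \qed

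\subsection{Proof of Theorem~\ref{thm:equiv}}

Assume (a) and fix a subcritical model. The matrix $V=\sum_{t\ge0}\cL^t(I)$ satisfies $V\succeq I$ and $V-\cL(V)=I$. By \eqref{eq:deriv}, $\cM(R)=R+o(\|R\|)$. So $\epsilon I+\cL(\cM(2\epsilon V))\preceq2\epsilon V$ for small $\epsilon$, which gives $\Qa=0$. Suppose that $w$ weakly recovers $\bX$ with constant $c$. Then $c^3n\,ww^\top$ estimates $\bX\bX^\top$ with normalized error at most $d-c^6+o(1)$ along a subsequence. This contradicts \eqref{eq:boundb} with $B=I$ and proves (b).

The converse uses two propositions, proved in Sections~\ref{sec:peel} and~\ref{sec:white}.

\begin{prop}\label{prop:peel}
Fix a model and $\eta>0$. There are $\epsilon>0$ and side information $\zeta$, which determines $Z$, with the following properties. Put $\hat X=\E[X\mid\zeta]$ and $B_l^+=\sqrt{1+\epsilon}\,B_l$.
\begin{enumerate}[(i)]
\item $\hat Q=\E[\hat X\hat X^\top]$ satisfies $\|\hat Q-\Qa\|\le\eta$.
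\item The \emph{residual model}, with pair $(X-\hat X,\zeta)$ and couplings $B_l^+$, is stable.
\item An efficient algorithm maps an instance of the residual model to a tuple $\bY^{\rm sim}$. On the same probability space there is $\bY^+$ such that $(\bX,\bZ,\bY^+)$ follows the original model with couplings $B_l^+$, and $\|\bY^+-\bY^{\rm sim}\|_F^2=O_P(\log n)$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:white}
If efficient weak recovery is possible in some stable model, then it is possible in some subcritical model.
\end{prop}

Assume (b), apply Proposition~\ref{prop:peel}, and put $\bE=\bX-\hat\bX$. With fresh standard Gaussian noise $\bW''$, the tuple $\bY=(\bY^++\sqrt\epsilon\,\bW'')/\sqrt{1+\epsilon}$ follows the original model. We claim that every unit vector $w$ computed efficiently from $\bY$ and the side information $(\zeta_i)$ satisfies
\begin{align}
\|\bE^\top w\|=o_P(\sqrt n).\label{eq:decor}
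\end{align}

Suppose instead that $\|\bE^\top w\|\ge c\sqrt n$ with probability at least $c$ along a subsequence. Condition on everything except $\bW''$. For a large constant $K$, with probability at least $c/4$, the conditional success probability is at least $c/2$ and $\|\bY^+-\bY^{\rm sim}\|_F^2\le K\log n$. For $P=\cN(m,\epsilon I)$ and $P'=\cN(m',\epsilon I)$, the Cauchy--Schwarz inequality gives $P'(E)\ge P(E)^2e^{-\|m-m'\|^2/\epsilon}$. So a run with $\bY^{\rm sim}$ in place of $\bY^+$ succeeds with conditional probability at least $(c/2)^2n^{-K/\epsilon}$. Make $\lceil n^{1+K/\epsilon}\rceil$ such runs with independent $\bW''$. With probability at least $c/4-o(1)$, one of them succeeds.

To select it, add to the residual model a view $\bY_0$ with coupling $\delta I$, where $\delta>0$ is small enough to preserve stability. For each candidate, $w^\top\bY_0w$ equals $\delta\|\bE^\top w\|^2/\sqrt n$ plus a $\cN(0,1)$ error. The largest error is $O_P(\sqrt{\log n})$, so the candidate with the largest value weakly recovers $\bE$. By Proposition~\ref{prop:white}, this contradicts (b) and proves \eqref{eq:decor}.

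Now let $w$ be the direction of $(\tilde\bX-\hat\bX)v$. Then
\[
\|(\bX-\tilde\bX)v\|^2\ge\|\bE v\|^2-\langle\bE v,w\rangle^2=n\,v^\top(\Omega-\hat Q)v+o_P(n).
\]
Similarly, put $\bm F=\bX B\bX^\top-\hat\bX B\hat\bX^\top=\bE B\bX^\top+\hat\bX B\bE^\top$, and let $\bN$ be the direction of $\tilde{\bm T}-\hat\bX B\hat\bX^\top$ in Frobenius norm. By \eqref{eq:decor}, each of the first $m$ singular pairs of $\bN$ contributes $o_P(n)$ to $\langle\bm F,\bN\rangle$. The rest of $\bN$ has spectral norm at most $m^{-1/2}$, and $\bm F$ has nuclear norm $O(n)$. Since $m$ is arbitrary, $\langle\bm F,\bN\rangle=o_P(n)$. Hence
\[
\|\bX B\bX^\top-\tilde{\bm T}\|_F^2\ge\|\bm F\|_F^2-\langle\bm F,\bN\rangle^2=n^2\gvec(B)^\top(\Omega^{\otimes2}-\hat Q^{\otimes2})\gvec(B)+o_P(n^2).
\]
Apply Fatou's lemma and let $\eta\downarrow0$ to obtain \eqref{eq:bound}. \qed

\section{Removing the linear information: Proof of Proposition~\ref{prop:peel}}\label{sec:peel}

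\subsection{An order-preserving path}

Put $\cL^+=(1+\epsilon)\cL$, and let $R^+(\epsilon)$ be the least fixed point of $R\mapsto\epsilon I+\cL^+(\cM(R))$. Since $\cM$ is bounded, $R(\epsilon)\preceq R^+(\epsilon)\preceq R(K\epsilon)$ for a constant $K$. So $\cM(R^+(\epsilon))\to\Qa$ as $\epsilon\downarrow0$. The function $R^+$ is monotone and hence differentiable almost everywhere. Fix a point of differentiability $\epsilon>0$ with $\|\cM(R^+)-\Qa\|\le\eta/2$, and let $V\succeq0$ be the derivative there. Differentiating the fixed-point equation gives $V\succeq I+\cL^+\cC_{R^+}(V)$. Thus $V\succ0$ and
\begin{align}
\cL^+\cC_{R^+}(V)\preceq\theta_0V\quad\text{for some }\theta_0\in(0,1).\label{eq:stab}
\end{align}

Fix $\theta_0<\theta_1<\theta<1$. Define $R_0=0$ and $R_{t+1}=\cL^+(\cM(R_t))+\epsilon(1-\theta^{t+1})I$. With the convention $\cM(R_{-1})=0$, the increments are
\begin{align}
\Delta_{t+1}=R_{t+1}-R_t=\cL^+\big(\cM(R_t)-\cM(R_{t-1})\big)+\epsilon(1-\theta)\theta^tI.\label{eq:incr}
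\end{align}
By induction the path increases and stays below $R^+$. Its limit is a fixed point and so equals $R^+$. Let $a_t$ be the least number with $\Delta_t\preceq a_tV$. By \eqref{eq:deriv} and \eqref{eq:stab}, $a_{t+1}\le\theta_1a_t+O(\theta^t)$ for large $t$. Therefore $\|\Delta_t\|=O(\theta^t)$.

\subsection{The side information}

For $t\ge1$, let $y_t=\Delta_t^{1/2}X+w_t$ with independent standard Gaussian $w_t$. Observing $y_1,\dots,y_t$ is equivalent to the linear model with matrix $R_t$. Fix a large number $a$. Put $\tau=0$ if $\cov(X\mid Z)$ has an eigenvalue in $(0,1/a)$, and otherwise put $\tau=\inf\{t\ge1:\|y_t\|>a+t\}$. Gaussian tail bounds give $\sup_t\theta^{-2t}\Pr(\tau=t)\to0$ as $a\to\infty$. Define
\[
\zeta^t=(Z,y_1,\dots,y_t,X\bm1\{\tau\le t\}),\qquad \zeta=(\zeta^t)_{t\ge0}.
\]
Let $\hat X_t=\E[X\mid\zeta^t]$ and $D_t=\hat X_t-\hat X_{t-1}$, with $\hat X_{-1}=0$.

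On $\{\tau=\infty\}$, the posterior given $\zeta$ is that of the linear model at $R^+$. Otherwise it is a point mass. This proves (i) for large $a$. It also shows that \eqref{eq:stab} remains true with $\cov(X\mid\zeta)$ in place of $C_{R^+}$. Since the operator is order-preserving and $V\succ0$, its spectral radius is at most $\theta_0$. On $\{\tau=\infty\}$, the log-likelihood $\sum_t(\langle\Delta_t^{1/2}x,y_t\rangle-\frac12x^\top\Delta_tx)$ is uniformly bounded. There $\cov(X\mid\zeta)$ lies between two fixed positive multiples of $\cov(X\mid Z)$. This proves (ii).

We also need moments of the increments. Observing $y_t$ tilts the posterior by a factor $e^f$ with $\sup|f|=O(\theta^{t/2}(1+\|y_t\|))$. Such a tilt moves the mean of a bounded variable by $O(\sup|f|)$. Moreover, $D_t$ is bounded on $\{\tau=t\}$ and vanishes on $\{\tau<t\}$. Hence $\E\|D_t\|^4=O(\theta^{2t})$ and
\[
\E[D_tD_t^\top]\preceq\cM(R_t)-\cM(R_{t-1})+O(\Pr(\tau=t))\,I.
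\]
For large $a$, \eqref{eq:incr} gives $\cL^+(\E[D_tD_t^\top])\preceq\Delta_{t+1}-\frac12\epsilon(1-\theta)\theta^tI$. Let $\bD_t$ be the $n\times d$ matrix of increments and let $T=\lceil\log n/\log(1/\theta)\rceil$. By Chebyshev's inequality, with probability $1-O(T/n)$,
\begin{align}
\cL^+(\bD_t^\top\bD_t/n)\preceq\Delta_{t+1}\qquad\text{for all }0\le t\le T.\label{eq:budget}
\end{align}

\subsection{Assembling the observations}

Let $P_t$ project onto the orthogonal complement of the columns of $\bD_0,\dots,\bD_t$, with $P_{-1}=I$. Let $\bV_t$ be an orthonormal basis for the columns of $P_{t-1}\bD_t$. Every $n\times n$ matrix has the orthogonal decomposition
\begin{align}
Y=\sum_{t=0}^T\big(P_{t-1}Y\bV_t\bV_t^\top+\bV_t\bV_t^\top YP_t\big)+P_TYP_T.\label{eq:orth}
\end{align}
Put $M_t=\bD_t^\top\bV_t/\sqrt n$ if \eqref{eq:budget} holds at $t$, and $M_t=0$ otherwise. In both cases $\cL^+(M_tM_t^\top)\preceq\Delta_{t+1}$. Applying Lemma~\ref{lem:dpi} to $y_{t+1}$ in each row produces, jointly for all $l$,
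\[
\bm a_{t,l}=\bX B_l^+M_t+\bm g_{t,l},\qquad\bm b_{t,l}=\bX(B_l^+)^\top M_t+\bm h_{t,l}.
\]
The new noise matrices are standard Gaussian and independent of the sigma-algebra $\mathcal H_t$ generated by $\bX$, the variables $\zeta_i^t$, and the earlier noise matrices. Given residual observations $\bY_l^{\rm res}=n^{-1/2}\bE B_l^+\bE^\top+\bW_l'$, where $\bE=\bX-\hat\bX$, define
\begin{align*}
\bY_l^{\rm sim}&=\sum_{t=0}^T\big(P_{t-1}\bm a_{t,l}\bV_t^\top+\bV_t\bm b_{t,l}^\top P_t\big)+P_T\bY_l^{\rm res}P_T,\\
\bW_l&=\sum_{t=0}^T\big(P_{t-1}\bm g_{t,l}\bV_t^\top+\bV_t\bm h_{t,l}^\top P_t\big)+P_T\bW_l'P_T.
\end{align*}
The first line is efficient, since everything in it except $\bY^{\rm res}$ can be placed in the seed. In the second line, backward induction and \eqref{eq:orth} show that, given $\mathcal H_t$, the sum of the terms from $t$ onward has the law of $P_{t-1}GP_{t-1}$ with $G$ standard Gaussian, independently over $l$. So the $\bW_l$ are standard Gaussian and independent of $(\bX,\bZ)$. Put $\bY_l^+=n^{-1/2}\bX B_l^+\bX^\top+\bW_l$.

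We have $\hat\bX_{t-1}^\top\bV_t=0$ and $P_T\hat\bX_T=0$. On the event \eqref{eq:budget}, it follows that $\bX^\top\bV_t-\sqrt nM_t=(\bX-\hat\bX_t)^\top\bV_t$. Apply \eqref{eq:orth} to the signal and use $\|\bX\|=O(\sqrt n)$ to get
\[
\|\bY^+-\bY^{\rm sim}\|_F^2=O\Big(\sum_{t=0}^T\|(\bX-\hat\bX_t)^\top\bV_t\|_F^2+\|\hat\bX-\hat\bX_T\|_F^2\Big).
\]
Given $(\zeta_i^t)_i$, the matrix $\bV_t$ is fixed and the rows of $\bX-\hat\bX_t$ are independent, centered, and bounded. So each summand has expectation $O(1)$. The last term has expectation $O(n\theta^T)=O(1)$. This proves (iii). \qed

\section{Whitening: Proof of Proposition~\ref{prop:white}}\label{sec:white}

Fix a stable model, and put $K=C^{1/2}$ and $\cC(V)=\E[CVC]$. With an independent vector $s$ of uniform signs, let $\xi=K^\dagger X+(I-K^\dagger K)s$. Then $\xi$ is bounded, $X=K\xi$, $\E[\xi\mid Z]=0$, and $\cov(\xi\mid Z)=I$.

Fix $\delta>0$ and cut the range of $K$ into finitely many cells of diameter at most $\delta$. After adding independent randomness to $Z$, a quantile transform gives a class $c=c(Z)$ that is uniform on $\{1,\dots,m\}$. For large $m$, all but $\delta m$ classes lie in a single cell. So there are matrices $K_c$ and numbers $\epsilon_c$, bounded independently of $\delta$, with $\|K-K_c\|\le\epsilon_c$ on class $c$ and $\frac1m\sum_c\epsilon_c=O(\delta)$. For $K$ in class $c$, $K'$ in class $c'$, and all $\Theta\in\R^{d\times d}$,
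\begin{align}
\sum_l\langle KB_lK',\Theta\rangle^2\le\sum_l\langle K_cB_lK_{c'},\Theta\rangle^2+\eta_{cc'}\|\Theta\|_F^2,\label{eq:dom}
\end{align}
where $\eta_{cc'}$ is a fixed multiple of $\epsilon_c+\epsilon_{c'}$.

Define a new model in dimension $md$. A row consists of $m$ independent blocks, and block $c$ has the law of $(\xi,Z)$ given class $c$. There is one view for each ordered pair $(c,c')$ and each $E$ in the list
\[
(K_cB_lK_{c'})_{l\le L},\qquad(\sqrt{\eta_{cc'}}\,e_ae_b^\top)_{a,b\le d}.
\]
Its coupling has $\sqrt{(1+2\delta)/m}\,E$ in block $(c,c')$ and zeros elsewhere. The operator of this model is $(1+2\delta)(\cK^*\cL\cK+\mathcal R)$, where $\mathcal R(U)$ is block diagonal and
\[
\cK(U)=\frac1{\sqrt m}\sum_cK_cU_{cc}K_c,\qquad\mathcal R(U)_{cc}=\frac2m\sum_{c'}\eta_{cc'}\tr(U_{c'c'})I.
\]
We have $\|\mathcal R\|\le\frac{2d}m(\sum\eta_{cc'}^2)^{1/2}=O(\sqrt\delta)$. The norm of $\cK^*\cL\cK$ is the spectral radius of $\cL\cK\cK^*$, and
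\[
\cK\cK^*(V)=\frac1m\sum_cK_c^2VK_c^2=\cC(V)+O(\delta\|V\|).
\]
By continuity of the spectral radius, the new model is subcritical for small $\delta$.

Take an instance of it with $n'=\lceil(1+\delta)n/m\rceil$ rows. Draw i.i.d.\ uniform classes $c_1,\dots,c_n$, and let $(\xi_i,Z_i)$ be the next unused block of class $c_i$. With probability $1-o(1)$ no class is exhausted. Write $K^i=K(Z_i)$ and $X_i=K^i\xi_i$. For large $n$ we have $(1+2\delta)/(mn')\ge1/n$. So Lemma~\ref{lem:dpi} and \eqref{eq:dom} convert the entries involving $\xi_i\xi_j^\top$ into the $(i,j)$ entries of \eqref{eq:model}. Different pairs $(i,j)$ use disjoint entries. This yields an instance of the stable model.

Suppose that the given algorithm returns $w$ with $\|\bX^\top w\|\ge c_0\sqrt n$. Coordinate $a$ of $\bX^\top w$ is $\sum_{c,b}\sum_{i:c_i=c}w_iK^i_{ab}\xi_{i,b}$. Each inner sum is the inner product of a column of the new signal with a known vector of bounded norm. One of these $md^2$ sums has order $\sqrt n$, so a random choice among the vectors gives weak recovery. \qed

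\section{Simulation: Proof of Theorem~\ref{thm:sim}}\label{sec:sim}

Identify $x\in\R^{n\times d}$ with $\gvec(x)$. For an $nd\times nd$ matrix, let $\ptr$ denote the $d\times d$ matrix of traces of its $n\times n$ blocks. Thus $\E[x^\top x]=\ptr\Sigma$ if $x\sim\cN(0,\Sigma)$. For a tuple $y=(y_l)$, put
\[
H(y)=\frac1{\sqrt n}\sum_l\big(B_l\otimes y_l+B_l^\top\otimes y_l^\top\big),\qquad M(y)=(I+\cL(I))\otimes I_n-H(y).
\]
As a function of $y$, the density $dP_x/d\gamma$ is proportional to $\exp(\frac12\langle x,H(y)x\rangle)$. Also $\|H(y)\|_F=O(\|y\|_F/\sqrt n)$. Orthogonal matrices act by $O\cdot y=(Oy_lO^\top)_l$, and $M(O\cdot y)=(I\otimes O)M(y)(I\otimes O)^\top$.

Let $\cE_\beta=\{y:\beta I\preceq M(y)\preceq\beta^{-1}I\}$. On this set, put $\Sigma(y)=M(y)^{-1}$ and $\Delta(y)=\|\ptr\Sigma(y)-nI\|_F$. The next lemma, proved in Appendix~\ref{app:res}, is the only place where $\|\cL\|<1$ is used.

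\begin{lemma}\label{lem:res}
There is $\beta\in(0,1/2)$ such that $\gamma(\cE_{2\beta})\to1$ and $\int_{\cE_\beta}\Delta^2\,d\gamma=O(1)$.
\end{lemma}

\subsection{The algorithm}

Put $\kappa=\beta/2$ and $\rho_0^2=1-\beta/4$. On $\cE_\beta$, the matrix
\[
\Gamma(y)=\rho^{-2}\big(\Sigma(y)-(1-\rho^2)I\big)-\kappa I
\]
is positive definite with norm at most $2/\beta$. Let $\bA$ be the $n\times dk$ matrix with rows $\gvec(A_i)$.
\begin{enumerate}
\item Draw $\bY_0\sim\gamma(\cdot\mid\cE_\beta)$. Draw $\bG=[G_1,\dots,G_k]$ with i.i.d.\ $n\times d$ blocks from $\cN(0,\Gamma(\bY_0))$. Let $P$ project onto the column space of $\bG$.
\item Draw a standard Gaussian $n\times dk$ matrix $\bN$. Put $\bG'=\bG+\sqrt\kappa P\bN$ and $F=\bA^\top\bA-\bG'^\top\bG'$.
\item Draw a uniform orthonormal $dk$-frame $\bU$ in the range of $I-P$. Put $\bA_0=\bG'+\bU F^{1/2}$ if $F\succeq0$, and $\bA_0=\bU(\bA^\top\bA)^{1/2}$ otherwise. In both cases $\bA_0^\top\bA_0=\bA^\top\bA$.
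\item Draw $O$ uniformly among the orthogonal matrices with $O\bA_0=\bA$. Output $\tilde\bY=O\cdot\bY_0$.
\end{enumerate}
Rotating the input on the left rotates the output. So $\tilde P_{Ox}$ is the image of $\tilde P_x$ under $O$, just as for $P_x$.

\subsection{Gaussian signals}

Fix $u$ and put $J=u\otimes I_d$. Suppose for now that the signal $x$ is standard Gaussian. Then $\bA$ is standard Gaussian, and $x$ has law $\cN(\rho\bA J,(1-\rho^2)I)$ given $(\bA,\tilde\bY)$. Given $\bA^\top\bA$, the matrix $\bA$ is uniform on its orbit and independent of $(\bA_0,\bY_0)$, and the law of that pair is rotation invariant. Hence $O$ is Haar distributed and independent of the pair, so
\begin{align}
(\bA,\tilde\bY)\overset{d}=(\bA_0,\bY_0).\label{eq:same}
\end{align}
This proves (i). Let $\tilde\Pi$ be the law of $(x,\tilde\bY)$. Let $\Pi$ be the law under which $y\sim\gamma(\cdot\mid\cE_\beta)$ and $x\sim\cN(0,\Sigma(y))$ given $y$.

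\begin{lemma}\label{lem:kl}
If $\alpha$ is small enough in terms of $\beta$ and $d$, then $D(\Pi\|\tilde\Pi)=O(1)$.
\end{lemma}
\begin{proof}
Condition on $\bY_0=y$. The matrix $x'=(\bG+\sqrt\kappa\bN)J$ has law $\cN(0,\Gamma+\kappa I)$, so $\rho x'+\sqrt{1-\rho^2}\,g\sim\cN(0,\Sigma)$ for independent standard Gaussian $g$. By \eqref{eq:same} and the joint convexity of relative entropy, any coupling of $x'$ and $\bA_0J$ bounds the conditional relative entropy by $\frac{\rho^2}{2(1-\rho^2)}\E\|x'-\bA_0J\|_F^2$. In view of Lemma~\ref{lem:res}, it suffices to find a coupling with
\begin{align}
\E\|x'-\bA_0J\|_F^2=O(1+\Delta(y)^2/n).\label{eq:w2}
\end{align}
Both $\|x'\|_F$ and $\|\bA_0J\|_F=\|\bA J\|_F$ have fourth moment $O(n^2)$. So \eqref{eq:w2} is trivial if $\Delta(y)>\kappa n/8$, and events of exponentially small probability can be ignored.

Assume $\Delta(y)\le\kappa n/8$. Since $\ptr\Gamma=(1-\kappa)nI+\rho^{-2}(\ptr\Sigma-nI)$, every unit vector $v\in\R^{dk}$ has $\E\|\bG v\|^2\le(1-3\kappa/4)n$. The covariance of $\bG v$ has norm at most $2/\beta$. By Gaussian concentration, $\|\bG v\|\le(1-\kappa/4)\sqrt n$ outside an event of probability $e^{-c(\beta)n}$. For small $\alpha$, a net argument gives $\|\bG\|\le(1-\kappa/5)\sqrt n$. In addition, $\|P\bN\|\le3\sqrt{dk}$ and the least singular value of $\bA$ is at least $\sqrt n-2\sqrt{dk}$. Each of these bounds fails with exponentially small probability. For small $\alpha$ they imply $F\succ0$.

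Write the polar decomposition $\sqrt\kappa(I-P)\bN J=U_1F_1^{1/2}$, so that
\[
x'=\bG'J+U_1F_1^{1/2}.
\]
Given $(\bA,\bG,P\bN)$, the factor $U_1$ is a uniform $d$-frame in the range of $I-P$. Given the same variables, $\bU F^{1/2}J$ is uniform among the matrices with columns in that range and Gram matrix $J^\top FJ$. We may therefore couple so that
\[
\bA_0J=\bG'J+U_1(J^\top FJ)^{1/2}.
\]
Comparing Gram matrices gives $J^\top FJ-F_1=(\bA J)^\top\bA J-x'^\top x'$. The two terms on the right have variance $O(n)$ and means $nI$ and $nI+O(\Delta(y))$. Finally, $F_1/\kappa$ is a $d\times d$ Wishart matrix with $n-dk\ge n/2$ degrees of freedom. So $F_1\succeq(\kappa n/4)I$ except with exponentially small probability. The inequality $\|F_2^{1/2}-F_1^{1/2}\|_F^2\le\|F_2-F_1\|_F^2/\lambda_{\min}(F_1)$, valid for $F_2\succeq0$, now gives \eqref{eq:w2}.
\end{proof}

\subsection{Deterministic signals}

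Let $\Pi_x$ be the conditional law of $y$ given $x$ under $\Pi$. By Lemma~\ref{lem:kl} and the chain rule, $D(\Pi_x\|\tilde P_x)$ has bounded mean under $\Pi$. By Lemma~\ref{lem:res}, $\|x^\top x-nI\|^2$ has mean $O(n)$ and $\Pi_x(\cE_{2\beta})$ has mean $1-o(1)$. Markov's inequality gives a sequence $x^0$ with
\begin{align}
D(\Pi_{x^0}\|\tilde P_{x^0})=O(1),\qquad\|x^{0\top}x^0-nI\|=O(\sqrt n),\qquad\Pi_{x^0}(\cE_{2\beta})\ge\tfrac12.\label{eq:x0}
\end{align}

Next we show $P_{x^0}\lhd\Pi_{x^0}$. Let $f$ equal the logarithm on $[\beta,\infty)$, extended to the left by its tangent line, and put $\psi(y)=\frac12\tr f(M(y))$. This function is concave and $O(1)$-Lipschitz. Let $\bar\Pi$ be the probability measure proportional to $e^\psi P_{x^0}$. By Bayes' rule, $\Pi_{x^0}=\bar\Pi(\cdot\mid\cE_\beta)$. By Gaussian concentration,
\[
D(P_{x^0}\|\bar\Pi)=\log\E_{P_{x^0}}e^{\psi-\E\psi}=O(1).
\]
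So it suffices to show that $\bar\Pi(\cE_\beta)\to1$.

A measure with a log-concave density relative to $\cN(m,I)$ satisfies the Gaussian isoperimetric inequality \cite{bl}: if a set has measure $\Phi(z)$, its $r$-neighborhood has measure at least $\Phi(z+r)$. Here $\Phi$ is the normal distribution function. The set $\cE_\beta$ contains the $c\sqrt n$-neighborhood of $\cE_{2\beta}$ for some $c>0$. Write $\bar\Pi(\cE_{2\beta})=\Phi(z)$. By \eqref{eq:x0},
\[
2\Phi(z)\ge\bar\Pi(\cE_\beta)\ge\Phi(z+c\sqrt n).
\]
Since $\Phi$ is log-concave, the ratio $\Phi(z+c\sqrt n)/\Phi(z)$ decreases in $z$. For large $n$ it exceeds $2$ at $z=-1$. Hence $z>-1$ and $\bar\Pi(\cE_\beta)\to1$. Together with \eqref{eq:x0}, this gives $P_{x^0}\lhd\tilde P_{x^0}$.

Now take any $x$ with $\|x^\top x-nI\|=O(\sqrt n)$. By the polar decomposition, there is an orthogonal $O$ with $\|x-Ox^0\|_F=O(1)$. Then $D(P_x\|P_{Ox^0})=O(1)$ directly. By data processing,
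\[
D(\tilde P_{Ox^0}\|\tilde P_x)\le\frac{\rho^2\|x-Ox^0\|_F^2}{2(1-\rho^2)}=O(1).
\]
Therefore $P_x\lhd P_{Ox^0}\lhd\tilde P_{Ox^0}\lhd\tilde P_x$, which is (ii). \qed

\section{Universality: Proof of Theorem~\ref{thm:univ}}

Suppose that $y_1,\dots,y_q\in\R^d$ satisfy
\begin{align}
\sum_ay_a=0,\qquad\sum_ay_ay_a^\top=qI.\label{eq:design}
\end{align}
Then $U=\frac1q\sum_ay_as_a^\top$ has $UU^\top=I$ and $Us_a=y_a$, so it maps $\sH_{\rho,u}(s_a)$ to $\sH_{\rho,u}(y_a)$. Put $\sigma^2=1-\rho^2$ and let $X\sim\nu$. It suffices to construct a random configuration satisfying \eqref{eq:design} such that, for a uniform index $a$, the law of $\rho y_a+\sigma g$ is close to that of $\rho^2X+\sqrt{1-\rho^4}\,g$.

\paragraph{Discretization.}
Let $\ell$ be the least even integer above $\log n$, and call a quantity negligible if it is $O(e^{-c\ell^2})$ for some $c>0$. All estimates are uniform in $\nu$. Let $f$ be the density of $\rho X+\sigma g'$, which has mean zero and covariance $I$. Define a law on $\mathbb Z^d$ by $\pi(z)\propto f(z/\ell)$.

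By Poisson summation, as in \cite{mr}, the Riemann sums on $\ell^{-1}\mathbb Z^d$ of a Gaussian density with fixed covariance reproduce its mass and its first two central moments with negligible error, uniformly in its mean. So $z\sim\pi$ has $\E z=0$ and $\E zz^\top=\ell^2I$, up to negligible errors. For fixed $x$ and $v$, the function
\[
y\mapsto\exp\big(-(\|y-\rho x\|^2+\|v-\rho y\|^2)/2\sigma^2\big)
\]
is a multiple of such a density. Hence the density of $\rho z/\ell+\sigma g$ agrees with that of $\rho(\rho X+\sigma g')+\sigma g$ up to a negligible relative error. The latter variable has the desired law.

\paragraph{Correcting the moments.}
Draw $z_1,\dots,z_q$ independently from $\pi$, and let $N(z)$ count the occurrences of $z$. Put $m=\sum_az_a$ and $M=\sum_az_az_a^\top-q\ell^2I$. Define a signed measure $\lambda$ on $F=\{0,\pm e_i,e_i+e_j\ (i<j)\}$ by
\[
\lambda(e_i+e_j)=M_{ij},\qquad\lambda(-e_i)=\frac{M_{ii}-m_i}2,\qquad\lambda(e_i)=\frac{M_{ii}+m_i}2-\sum_{j\ne i}M_{ij},
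\]
with $\lambda(0)$ chosen to make the total mass zero. Its first and second moments are $m$ and $M$. Its values are integers, because $\ell$ is even and $t^2\equiv t\pmod2$. It is linear in $(m,M)$, so $\E\lambda$ is negligible.

The variable $z/\ell$ is uniformly sub-Gaussian. Outside an event of negligible probability, Bernstein's inequality gives $|\lambda|=O(\ell^3\sqrt q)$ and $N\ge cq\ell^{-d}$ on $F$. Since $q\gg\ell^{2d+6}$, the measure $N-\lambda$ is then nonnegative. It is the counting measure of $q$ points that satisfy \eqref{eq:design} after division by $\ell$. On the exceptional event, use any fixed configuration satisfying \eqref{eq:design}.

The law of a uniformly chosen point differs negligibly from $\E[N-\lambda]/q=\pi-\E\lambda/q$, where the exceptional event is handled by the Cauchy--Schwarz inequality. So it differs negligibly from $\pi$. \qed

\appendix

\section{The resolvent: Proof of Lemma~\ref{lem:res}}\label{app:res}

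We use two results from \cite[Theorem~2.1 and Lemma~2.4]{bbvh}, the second due to Lehner. Let $G=A_0+\sum_eg_eA_e$ be a symmetric $N\times N$ matrix with i.i.d.\ standard Gaussian $g_e$. Put $\sigma^2=\|\sum_eA_e^2\|$ and $v^2=\sup_{\|T\|_F\le1}\sum_e\langle A_e,T\rangle^2$. Together, after shifting $A_0$ by a large multiple of the identity, the two results state that with probability at least $1-e^{-t^2}$,
\begin{align}
\lambda_{\max}(G)\le\inf_{T\succ0}\lambda_{\max}\Big(T^{-1}+A_0+\sum_eA_eTA_e\Big)+K\big(\sqrt{v\sigma}\,(\log N)^{3/4}+vt\big),\label{eq:free}
\end{align}
where $K$ is universal.

Write $H(y)=\sum_ey_eH_e$, where $e$ runs over the entries of the tuple. Here $\sigma=O(1)$ and $v=O(n^{-1/2})$. A standard Gaussian matrix satisfies $\E[WTW^\top]=\tr(T)I$ and $\E[WTW]=T^\top$. So, for symmetric $T$,
\begin{align}
\sum_eH_eTH_e=\cL(\ptr T/n)\otimes I_n+O(\|T\|/n).\label{eq:self}
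\end{align}
For $s\in[0,1]$, put $M_s=(I+s^2\cL(I))\otimes I_n-sH$, and let $V=\sum_{t\ge0}\cL^t(I)$. Apply \eqref{eq:free} to $-M_s$ with $T=(I+\delta V)\otimes I_n$ and $t=\log n$. Up to $O(1/n)$, the matrix inside the infimum is the Kronecker product with $I_n$ of
\[
(I+\delta V)^{-1}-I+s^2\delta\cL(V)\preceq-\delta I+\delta^2V^2.
\]
This is negative definite for small $\delta$. Also $\|H\|=O(1)$ with overwhelming probability. Hence there is $\beta\in(0,1/2)$ such that $2\beta I\preceq M_s\preceq(2\beta)^{-1}I$ with probability $1-n^{-\omega(1)}$, uniformly in $s$. This proves the first claim.

Let $\Sigma_s=\phi(M_s)$ with $\phi(x)=1/\max(x,\beta)$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. So $\ptr\Sigma_s$ is an $O(1)$-Lipschitz function of $y$ and has variance $O(1)$. Put $E_s=\E[\ptr\Sigma_s]/n-I$.

When $M_s\succ\beta I$, we have $M_s\Sigma_s=I$ and $\partial_e\Sigma_s=s\Sigma_sH_e\Sigma_s$. Gaussian integration by parts and \eqref{eq:self} give
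\[
\E[H\Sigma_s]=s\,\E\big[(\cL(\ptr\Sigma_s/n)\otimes I_n)\Sigma_s\big]+O(1/n).
\]
Insert this into $\E[M_s\Sigma_s]=I+O(1/n)$, take partial traces, and use the variance bound. The result is
\[
E_s-s^2\cL(E_s)=s^2\cL(E_s)E_s+O(1/n).
\]
Thus $(1-\|\cL\|)\|E_s\|_F\le\|E_s\|_F^2+O(1/n)$, uniformly in $s$. Since $E_s$ is continuous and $E_0=0$, we conclude that $E_1=O(1/n)$. With the variance bound, this proves the second claim. \qed

\section{Low-degree evidence for Conjecture~\ref{conj}}\label{app:ld}

Let $s,s'$ be independent and uniform on $\{s_1,\dots,s_q\}$. Expand the density of $\rho s+\sqrt{1-\rho^2}\,g$ relative to $\cN(0,I)$ in Hermite polynomials, and let $c_m$ be the squared norm of its part of degree $m$. Isotropy gives $c_1=c_2=0$. By Mehler's formula at $t=1/q$,
\[
\sum_mc_mt^m\le(1-t^2)^{-(q-1)/2}\,\E\exp\frac{t\langle s,s'\rangle-(q-1)t^2}{1-t^2}=O(1).
\]
Hence $c_m=O(q^m)$. The part of degree at most $D$ of the likelihood ratio of the planted problem against pure noise has squared norm
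\[
\sum_{m_1+\dots+m_n\le D}c_{m_1}\cdots c_{m_n}\,\E\langle u,u'\rangle^{m_1+\dots+m_n},
\]
where $u'$ is an independent copy of $u$. A nonzero term of total degree $m$ has at most $m/3$ nonzero indices, so there are at most $2^m(3en/m)^{m/3}$ such terms. Also $\E\langle u,u'\rangle^m\le(m/k)^{m/2}$. The squared norm is therefore at most $1+\sum_{m=3}^D(K_\alpha q(m/n)^{1/6})^m$ for a constant $K_\alpha$. This is $1+o(1)$ for $D=o(n/q^6)$.

\begin{thebibliography}{99}\small
\bibitem{reeves} G. Reeves, ``Information-theoretic limits for the matrix tensor product,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{cmx} H.-B. Chen, J.-C. Mourrat, and J. Xia, ``Statistical inference of finite-rank tensors,'' \emph{Ann. H. Lebesgue}, 2022.
\bibitem{rr} R. Rossetti and G. Reeves, ``Approximate message passing for the matrix tensor product model,'' arXiv:2306.15580.
\bibitem{dkmz} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a, ``Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications,'' \emph{Phys. Rev. E}, 2011.
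\bibitem{lkz} T. Lesieur, F. Krzakala, and L. Zdeborov\'a, ``Constrained low-rank matrix estimation,'' \emph{J. Stat. Mech.}, 2017.
\bibitem{sww} D. Spielman, H. Wang, and J. Wright, ``Exact recovery of sparsely-used dictionaries,'' \emph{COLT}, 2012.
\bibitem{hsss} S. Hopkins, T. Schramm, J. Shi, and D. Steurer, ``Fast spectral algorithms from sum-of-squares proofs,'' \emph{STOC}, 2016.
\bibitem{maowein} C. Mao and A. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081.
\bibitem{bb} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' \emph{COLT}, 2020.
\bibitem{zswb} I. Zadik, M. J. Song, A. Wein, and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' \emph{COLT}, 2022.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' \emph{COLT}, 2020.
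\bibitem{mw} A. Montanari and A. Wein, ``Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation,'' \emph{Probab. Theory Relat. Fields}, 2025.
\bibitem{li} Z. Li, ``Almost sharp equivalence between approximate message passing and low-degree polynomials,'' arXiv:2609.06988.
\bibitem{fjsw} D. Fu, C. Jones, Y. Sohn, and A. Wein, ``Degree-$o(n)$ optimality of approximate message passing,'' arXiv:2611.35830.
\bibitem{br} Q. Berthet and P. Rigollet, ``Complexity theoretic lower bounds for sparse principal component detection,'' \emph{COLT}, 2013.
\bibitem{bbh} M. Brennan, G. Bresler, and W. Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' \emph{COLT}, 2018.
\bibitem{bh} G. Bresler and A. Harbuzova, ``Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation,'' arXiv:2503.02802.
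\bibitem{dhss} J. Ding, Y. Hua, L. Slot, and D. Steurer, ``Low degree conjecture implies sharp computational thresholds in stochastic block model,'' preprint, 2025.
\bibitem{nw} A. Nagda and A. Wein, ``From weak to strong testing in Gaussian models,'' arXiv:2609.36050.
\bibitem{bkw} A. Bandeira, D. Kunisky, and A. Wein, ``Computational hardness of certifying bounds on constrained PCA problems,'' \emph{ITCS}, 2020.
\bibitem{bolt} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, 2014.
\bibitem{ysl} X. Yang, S. Sen, and Y. M. Lu, ``Sharp spectral thresholds for multi-view spiked Wigner models,'' arXiv:2605.19894.
\bibitem{dhl} H. Du, H. Hu, and S. Lepsveridze, ``Optimal spectral algorithms for correlated two-view models in high dimensions,'' arXiv:2605.19364.
\bibitem{jm} A. Javanmard and A. Montanari, ``State evolution for general approximate message passing algorithms, with applications to spatial coupling,'' \emph{Inf. Inference}, 2013.
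\bibitem{pp} M. Payar\'o and D. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{bl} D. Bakry and M. Ledoux, ``L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator,'' \emph{Invent. Math.}, 1996.
\bibitem{mr} D. Micciancio and O. Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, 2007.
\bibitem{bbvh} A. Bandeira, M. Boedihardjo, and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, 2023.
\end{thebibliography}
\end{document}
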